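\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{restated}{Theorem \ref{thm:main}}

\title{Decomposing Parameter Symmetries\\ with One Clock per Hidden Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symmetries of a wide neural network are easier to study when they can be assembled from symmetries of a few hidden units. Zhao, Dehmamy, Walters, and Yu proved such a result for two-layer networks on a batch of $k$ inputs: the endpoint of a compactly supported, output-preserving isotopy is a finite product of output-preserving maps that each change at most $k+1$ units. Their proof changes coordinates, extends the maps to a Euclidean space, and inverts near-identity maps by a contraction argument. In this paper, we give a simpler proof of the full theorem. We let the units follow the isotopy on separate clocks and advance one clock at a time. The argument stays in the original weights, requires no norm estimate, and uses only the implicit function theorem, compactness, and connectedness.
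\end{abstract}

\section{Introduction}

Many different weights give a neural network the same output. The transformations relating them, called parameter symmetries, account for flat directions of the loss and for quantities conserved in training \citep{kunin2021,zhao2023}. Since modern networks are wide, it is useful to know when a symmetry can be assembled from transformations of a few units.

\citet[Theorem~4.5]{zhao2026} give an answer for smooth two-layer networks. On a batch of $k$ inputs, $k+1$ units at a time suffice for every symmetry reached from the identity through output-preserving diffeomorphisms with a common compact support. Their proof reduces to maps of a Euclidean space that are close to the identity. Much of the argument is spent entering and leaving that setting.

In this paper, we show that the reduction is unnecessary. The given family of symmetries already prescribes a trajectory for each hidden unit, and different units can be read at different times. Equal times recover the given family. Changing one time moves only one unit and the $k$ units that compensate for it. To obtain the decomposition, we therefore replace the diagonal in the cube of times by a fine staircase.

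The paper contributes:
\begin{itemize}
\item A single formula, in the original weights, for all intermediate maps of the decomposition.
\item A short proof of the decomposition theorem, with unchanged hypotheses and conclusion, in which these maps are shown to be invertible by counting solutions.
\end{itemize}

\section{Related Work}

\paragraph{Subnetwork symmetry.}
The theorem is due to \citet{zhao2026}, whose proof is the only earlier one we know. We keep two of its ideas: solving for the output weights of $k$ units to restore the output, and obtaining the factors as quotients of consecutive intermediate maps. Compensation through output weights was used earlier by \citet{nguyen2019} to construct paths of constant output.

\paragraph{Factoring diffeomorphisms.}
Local factorization into maps that change one coordinate is classical \citep[Theorem~10.7]{rudin1976}. \citet{haller2003} factor near-identity diffeomorphisms into fiber-preserving ones by the Nash--Moser theorem. For a product of two manifolds, \citet[Lemma~1]{haller2013} give a direct argument based on the openness of the set of diffeomorphisms. \citet{teshima2020} factor compactly supported diffeomorphisms of Euclidean space, first into near-identity maps and then into single-coordinate maps and permutations. These global results all pass through a neighborhood of the identity. We use none of them.

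\paragraph{Varying time and counting preimages.}
Our construction resembles the usual proof of the fragmentation lemma, in which an isotopy is evaluated at a time that depends on the point \citep[Chapter~2]{banyaga1997}. Here the time depends on the hidden unit. The counting step is the standard argument that the number of preimages of a regular value is locally constant \citep[Section~1]{milnor1965}. We apply it with the map varying, and prove it in full.

\section{Building the Factors from Separate Clocks}
\label{sec:main}

In this section, we state the decomposition theorem, describe the construction, and compare it with the original proof. The complete proof and an example are in Appendix~\ref{app:proof}.

\subsection{Networks and Hidden-Unit Blocks}
\label{sec:setup}

Let $X\in\R^{n\times k}$ be a batch of $k$ inputs, and let $H>k$. The parameters are $\theta=(U,V)\in\R^{m\times H}\times\R^{H\times n}$. The activation $\sigma$ applies one smooth map $\R^k\to\R^k$ to every row of its argument. The \emph{block} of hidden unit $j$ is the pair $(U_j,V_j)$ formed by column $j$ of $U$ and row $j$ of $V$. The network output is a sum over blocks,
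\begin{equation}
\label{eq:output}
F_X(U,V)=U\sigma(VX)=\sum_{j=1}^H U_j\,\sigma(V_jX).
\end{equation}
Partition the units into a set $B$ of size $k$ and a set $C$ of size $r=H-k$. A set used as a subscript selects the corresponding columns of $U$ or rows of $V$. We work on the open set
\[
\Omega_B=\{(U,V):\det\sigma(V_BX)\neq0\},
\]
assumed nonempty. A map $\psi\colon\Omega_B\to\Omega_B$ is \emph{output-preserving} if $F_X\circ\psi=F_X$.

\subsection{Advancing One Clock at a Time}

The following is Theorem~4.5 of \citet{zhao2026}.

\begin{theorem}[Subnetwork decomposition]
\label{thm:main}
Suppose $\phi_t$, $0\le t\le1$, are output-preserving diffeomorphisms of $\Omega_B$, smooth in $(t,\theta)$, with $\phi_0=\id$. Suppose there is a compact $K\subset\Omega_B$ outside which every $\phi_t$ is the identity. Then $\phi_1$ is a finite composition $\psi_N\circ\cdots\circ\psi_1$ of output-preserving diffeomorphisms of $\Omega_B$, where each $\psi_i$ changes the blocks of at most $k+1$ units and preserves the combined output of those units on $X$.
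\end{theorem}

As in the original statement, a factor may depend on weights that it leaves fixed.

\begin{proof}[Proof sketch]
Given times $s=(s_j)_{j\in C}$, take the block of unit $j\in C$ from $\phi_{s_j}(\theta)$. Let $V_B$ follow one of these clocks, and solve for the $U_B$ that restores the output. Call the result $A_s(\theta)$. When all clocks read $t$, we have $A_s=\phi_t$. The Jacobian of $A_s$ is therefore nonsingular along a fine staircase that follows the diagonal. Along this staircase, the number of solutions of $A_s(\theta)=\eta$ cannot change, and it starts at one. Thus each $A_s$ on the staircase is a diffeomorphism, and each step gives one factor.
\end{proof}

Table~\ref{tab:comparison} shows which steps of the original proof disappear. Both proofs use local inversion and sufficiently short time steps. Here, however, no map is compared with the identity, and no control of the inverses $\phi_t^{-1}$ is needed.

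\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.19\linewidth}p{0.44\linewidth}p{0.29\linewidth}@{}}
\toprule
Task & \citet[Appendix~C.1]{zhao2026} & This paper\\
\midrule
Preserve the output & Solve for $U_B$, build a global chart, conjugate the family, and pull the factors back & Solve for $U_B$\\[3pt]
Remain in $\Omega_B$ & Extend to the whole Euclidean space, then prove that the domain is invariant & Holds by definition\\[3pt]
Choose the steps & Make the increments uniformly $C^1$-close to the identity, and pass the operator-norm bound to partial maps & A compact set misses the diagonal\\[3pt]
Invert the maps & Apply the contraction theorem globally & Count solutions\\
\bottomrule
\end{tabular}
\caption{The two proofs of Theorem~\ref{thm:main}.}
\label{tab:comparison}
\end{table}

\section{Discussion}

Separate clocks reduce the subnetwork decomposition to approximating a diagonal by a staircase. The only obstruction is a vanishing Jacobian determinant, and compact support keeps it away from the diagonal. As in the original theorem, the number of factors depends on the family $\phi_t$. We do not know whether it can be bounded in terms of the architecture alone.

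\citet{zhao2026} also prove two infinitesimal characterizations of symmetry, which are independent of the decomposition theorem. For completeness, Appendix~\ref{app:infinitesimal} gives short proofs of both by standard arguments.

\subsection*{AI use statement}
The text and proofs of this paper were produced by an AI model.

\appendix
\section*{Appendix}

\section{Proof of the Subnetwork Decomposition}
\label{app:proof}

We use the notation of Section~\ref{sec:setup} and write $D$ for the derivative in $\theta$. The only quoted result is the inverse and implicit function theorem of calculus, in the following form. Let $A_s(\theta)$ be smooth in $(s,\theta)$, and suppose $A_s(\theta_0)=\eta$ with $DA_s(\theta_0)$ invertible. Then $A_s$ is a local diffeomorphism at $\theta_0$. Moreover, $\theta_0$ has arbitrarily small open neighborhoods, each containing exactly one solution of $A_{s'}(\theta)=\eta$ for all $s'$ sufficiently near $s$. Smooth maps extend locally past the boundary of a cube, so this also applies when $s$ ranges over $[0,1]^r$.

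\begin{restated}
Suppose $\phi_t$, $0\le t\le1$, are output-preserving diffeomorphisms of $\Omega_B$, smooth in $(t,\theta)$, with $\phi_0=\id$. Suppose there is a compact $K\subset\Omega_B$ outside which every $\phi_t$ is the identity. Then $\phi_1$ is a finite composition $\psi_N\circ\cdots\circ\psi_1$ of output-preserving diffeomorphisms of $\Omega_B$, where each $\psi_i$ changes the blocks of at most $k+1$ units and preserves the combined output of those units on $X$.
\end{restated}

\begin{proof}
\emph{Clocks.} Number the units so that $C=\{1,\dots,r\}$, and write $\phi_t(\theta)=(U(t),V(t))$. For $s\in[0,1]^r$, define $A_s(\theta)=(U',V')$ by
\begin{equation}
\label{eq:clocks}
\begin{gathered}
(U'_j,V'_j)=\bigl(U_j(s_j),V_j(s_j)\bigr)\quad(j\in C),\qquad V'_B=V_B(s_1),\\
U'_B=\bigl[F_X(\theta)-U'_C\,\sigma(V'_CX)\bigr]\,\sigma(V'_BX)^{-1}.
\end{gathered}
\end{equation}
The matrix $\sigma(V'_BX)$ is invertible because $\phi_{s_1}(\theta)\in\Omega_B$. Thus $A_s$ maps $\Omega_B$ into itself, smoothly in $(s,\theta)$. Since $U'_B$ is the unique choice giving the output $F_X(\theta)$,
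\begin{equation}
\label{eq:properties}
F_X\circ A_s=F_X,\qquad A_s=\id\ \text{ outside }K,\qquad A_{(t,\dots,t)}=\phi_t.
\end{equation}

\emph{Staircase.} By \eqref{eq:properties}, the zeros $(s,\theta)$ of $\det DA_s(\theta)$ form a closed subset of $[0,1]^r\times K$, whose projection to the cube misses the diagonal. This projection is compact, so it has positive distance from the diagonal. Let $\Gamma$ be the polygonal path from $(0,\dots,0)$ to $(1,\dots,1)$ that raises $s_1,\dots,s_r$ in turn by $1/q$, for $q$ rounds. On $\Gamma$ the clocks differ by at most $1/q$. For a large integer $q$, therefore, $DA_s(\theta)$ is invertible for all $s\in\Gamma$ and $\theta\in\Omega_B$.

\emph{Counting.} Fix $\eta\in\Omega_B$. For every $s$, all solutions of $A_s(\theta)=\eta$ lie in the compact set $K\cup\{\eta\}$. For $s\in\Gamma$ they form a closed discrete subset, so they are finite in number. The implicit function theorem gives them disjoint open neighborhoods, each containing exactly one solution for all $s'$ near $s$. The rest of $K\cup\{\eta\}$ is compact and contains no solution at $s$, hence none at nearby $s'$. The number of solutions is thus locally constant on the connected set $\Gamma$, and it equals one at the start, where $A_s=\id$. So every $A_s$ with $s\in\Gamma$ is a bijective local diffeomorphism, that is, a diffeomorphism of $\Omega_B$.

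\emph{Factors.} Let $s^0,\dots,s^N$ be the successive endpoints of the $N=qr$ steps of $\Gamma$, and put
\[
\psi_i=A_{s^i}\circ A_{s^{i-1}}^{-1}.
\]
By \eqref{eq:properties}, these diffeomorphisms preserve $F_X$ and their composition telescopes to $\phi_1$. If step $i$ advances clock $j$, then by \eqref{eq:clocks} the points $A_{s^{i-1}}(\theta)$ and $A_{s^i}(\theta)$ agree outside the $k+1$ blocks $B\cup\{j\}$, for every $\theta$. Hence $\psi_i$ changes only those blocks. It fixes the sum \eqref{eq:output} and all its other terms, so it preserves their combined output.
\end{proof}

\paragraph{Example: rotating two output weights.}
This example shows why the clocks are kept close together. Take three logistic sigmoid units with $m=n=k=1$ and $B=\{3\}$. Then $\Omega_B=\R^6$, and $(U_1,U_2,V,F_X)$ are global coordinates. Let $\chi\colon\R\to\R$ be smooth, compactly supported, and equal to a constant $\omega$ near zero. Define $\phi_t$ by fixing $V$ and $F_X$ and rotating $(U_1,U_2)$ through the angle $t\chi(U_1^2+U_2^2+\|V\|^2+F_X^2)$. The argument of $\chi$ is preserved, so this is a compactly supported flow. Near the origin, $A_s$ acts on $(U_1,U_2)$ by the matrix
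\[
\begin{pmatrix}\cos\omega s_1&-\sin\omega s_1\\ \sin\omega s_2&\cos\omega s_2\end{pmatrix},
\qquad\text{so}\qquad
\det DA_s(0)=\cos\bigl(\omega(s_1-s_2)\bigr).
\]
The determinant is nonzero in a band around the diagonal. For $\omega=\pi/2$, running the first clock to the end before starting the second gives the singular map $A_{(1,0)}$.

\paragraph{Relation to the original factors.}
Suppose clocks $1,\dots,j$ read $b$ and the others read $a$. Then $A_s\circ\phi_a^{-1}$ takes $V_B$ and the first $j$ blocks from the increment $\phi_b\circ\phi_a^{-1}$, and leaves the other blocks in $C$ fixed. This is a blockwise version of the partial maps of \citet{zhao2026}. The simplification comes from placing all the intermediate maps in one connected family that contains the identity. Invertibility then propagates along the family, and need not be established by an estimate for each increment.

\section{Short Proofs of the Infinitesimal Characterizations}
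\label{app:infinitesimal}

Parts (a) and (b) below are Theorems~3.2 and~3.1 of \citet{zhao2026}, who prove them by writing group elements as products of exponentials. Connectedness can be used directly instead. We claim no novelty for this standard argument. Its quantitative form, for Euclidean parameter spaces, appears in their Appendix~A.4.

Both statements concern one data batch at a time, so we omit the batch. Let $G$ be a connected Lie group with identity $I$ and Lie algebra $\mathfrak g$, and let $\Theta$ be a smooth manifold. Let $a\colon G\times\Theta\to\Theta$ be smooth with $a(I,\theta)=\theta$. For $h\in\mathfrak g$, put $v_h(\theta)=D_ga|_{I,\theta}(h)$, and write $hg\in T_gG$ for the right translate of $h$ by $g$.

\begin{theorem}[Infinitesimal characterizations]
\leavevmode
\begin{enumerate}
\item[(a)] The map $a$ is a group action if and only if
\begin{equation}
\label{eq:transport}
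D_ga|_{g,\theta}(hg)=v_h(a(g,\theta))\qquad\text{for all }g,\theta,h.
\end{equation}
\item[(b)] If $a$ is a group action, then it preserves a function $L\in C^1(\Theta,\R^d)$ if and only if $DL|_\theta(v_h(\theta))=0$ for all $\theta$ and $h$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For an action, differentiating $a(g'g,\theta)=a(g',a(g,\theta))$ at $g'=I$ gives \eqref{eq:transport}. Conversely, let $g_1,g_2\in G$, join $I$ to $g_2$ by a smooth path $\gamma$, and write $\dot\gamma(t)=h(t)\gamma(t)$. By \eqref{eq:transport}, both $a(\gamma(t)g_1,\theta)$ and $a(\gamma(t),a(g_1,\theta))$ solve $\dot x=v_{h(t)}(x)$ with $x(0)=a(g_1,\theta)$. By uniqueness for smooth ordinary differential equations, they agree at $t=1$. This is the action law.

(b) By \eqref{eq:transport}, the differential of $g\mapsto L(a(g,\theta))$ sends $hg$ to $DL|_x(v_h(x))$, where $x=a(g,\theta)$. The vectors $hg$ fill $T_gG$, and $x$ ranges over all of $\Theta$ as $g$ and $\theta$ vary. The stated condition therefore holds exactly when all these functions have zero differential. Since $G$ is connected, this means that each is constant, with value $L(\theta)$.
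\end{proof}

\end{document}
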